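# Minding the Margin: External and Strategic Regret Against Bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu and Podimata compare three notions of regret for a learner who commits to a linear classifier and faces agents who can move their features by at most $\delta$. They give an algorithm for one of them, Stackelberg regret. We ask whether the other two can be made small at all, and how much margin their benchmarks must concede. Both questions have sharp thresholds. Against the best classifier with margin $m$ on the *reported* features, the regret is $O(\sqrt T)$ when $m>2\delta$. When $m<2\delta$ and the benchmark errs at rate $\eta$, the optimal mistake rate, in the worst case over feature spaces, is
$$\Theta\left(\min\left\{1,\ \eta\left(\frac{\delta^2}{m^2}+\frac{\delta}{m}\cdot\frac{\log(1/\eta)}{\log\log(1/\eta)}\right)\right\}\right).$$
Against the best classifier with margin $\gamma$ on the hidden *true* features, the thresholds are $\delta$ and $3\delta$. Between them, a large constant competitive ratio $\rho$ is attainable, and its optimal additive cost is $T^{\Theta(1/\rho)}$. All upper bounds come from one algorithm, which deploys the average of a small random committee of hyperplanes.

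## 1 Introduction

A lender who publishes a scoring rule should expect applicants to adjust their files to it. When the rule is audited a year later, two comparisons suggest themselves. Would another rule have done better on the files that were submitted? Would another rule have done better had everyone been honest? The first comparison is *external regret*, and the second is *strategic regret*.

Chen, Liu and Podimata [6] study both, together with Stackelberg regret. They exhibit games in which an action sequence that is good for one notion is bad for another. This leaves open a more basic question: can a learner produce a sequence with small external or strategic regret in the first place?

For external regret, it may seem that any experts algorithm will do. However, the $0$–$1$ loss calls for randomization, and randomization protects the learner only if the data do not depend on her draw. A strategic agent sees the draw. His power is limited only by the property that [6] calls $\delta$-boundedness: his report stays within distance $\delta$ of a point fixed in advance. We determine how much of the value of randomization survives.

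### 1.1 Our Results and Techniques

As is customary for linear classifiers, we charge the benchmark for every point that it fails to classify with a given margin. Write OPT for its total charge. The table lists our guarantees on the expected number of mistakes. It treats the ratio of margin to $\delta$ as fixed and $\rho$ as a large constant, and it suppresses the dependence of additive terms on the feature space.

| Benchmark | Margin | Guarantee |
|---|---|---|
| reported features | $m>2\delta$ | $(1+\varepsilon)\,\mathrm{OPT}+O(1/\varepsilon)$ |
| reported features | $0<m<2\delta$ | $\rho\,\mathrm{OPT}+\rho^{-\Theta(\rho)}\,T$, and this is tight |
| true features | $\gamma>3\delta$ | $(1+\varepsilon)\,\mathrm{OPT}+O(1/\varepsilon)$ |
| true features | $\delta<\gamma<3\delta$ | $\rho\,\mathrm{OPT}+T^{\Theta(1/\rho)}$, and this is tight |
| true features | $\gamma\le\delta$ | $T/2$ mistakes can be forced with $\mathrm{OPT}=0$ |

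The second and fourth rows are the main results. For $m<\delta/2$, the lower bound in the second row needs only honest users and spammers with a known Euclidean cost, drawn i.i.d. from a known distribution.

Both rows come from a trade-off in the number of hyperplanes that the learner averages. An average of $k$ hyperplanes can be ruined by one bad member, which multiplies the benchmark's error by $k$. If $k$ is small, an agent can ambush the average by crossing its boundary while still being classified well by almost every other candidate. Our main lemma bounds the probability of an ambush, uniformly over the agent's ball and independently of the dimension. Our lower bounds show that every linear classifier, however it is chosen, faces the same trade-off.

### 1.2 Related Work

Work on online strategic classification mostly lets agents respond to the benchmark classifier or assumes separable data [2, 6, 7, 11, 19]. The source of our question is [6], which also observes that a report determines the loss of every classifier more than $2\delta$ away from it. Our guarantee above the thresholds follows directly from that observation. Our lower bounds show that this buffer cannot be reduced.

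Below the thresholds, the guarantees known to us come from deterministic algorithms, which have no draw to hide. For features of norm at most $R$, the hinge-loss bound for the Perceptron [9] gives competitive ratio $O(R/m)$. Our ratios depend on neither $R$ nor the dimension. Weighted Majority [15] gives a ratio close to $2$, and Montasser, Hanneke and Srebro [17] use it against unknown perturbations, but its vote is not a linear classifier. Hanneke, Livni and Moran [10] study proper online learning and sparse votes when the examples do not react to the learner's draw. In robust learning, benchmarks with an enlarged radius appear in [4] and an online model appears in [3]. In both, the learner gets to see clean examples.

External regret is also tied to performative stability. Jagadeesan, Mendler-Dünner and Hardt [12] show that a single stable classifier need not exist. Farina and Perdomo [8] obtain stable *mixtures* from deterministic no-regret algorithms, which covers convex losses. Mandal [16] shows that such mixtures can fail to exist in reinforcement learning. Theorem 5.1 shows that they can fail to exist for linear classification with Euclidean costs, even up to an arbitrary constant factor.

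Averaging a random sample is Maurey's empirical method [18]. The proof of our main lemma combines sample compression [14] with the greedy argument used for coresets and dimension-free Helly theorems [1, 5].

## 2 Model

All true and reported feature vectors lie in the Euclidean ball of radius $R$ in $\mathbb R^d$. An *action* is an affine function $\alpha(z)=\langle w,z\rangle+b$. It labels $z$ as $+1$ if $\alpha(z)\ge0$ and as $-1$ otherwise. An *agent* is a triple $(x,y,r)$, consisting of true features $x$, a label $y\in\{\pm1\}$, and a response map with $\|r(\alpha)-x\|\le\delta$ for all $\alpha$. The learner knows $d,R,\delta$ and the horizon $T$. Round $t$ proceeds as follows.

1. The environment, knowing the past, privately selects an agent $(x_t,y_t,r_t)$.
2. The learner draws an action $\alpha_t$ and commits to it.
3. The agent reports $z_t=r_t(\alpha_t)$.
4. The learner observes $(z_t,y_t)$. She makes a mistake if $\alpha_t$ mislabels $z_t$.

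We write $M_T$ for her number of mistakes. A *population* is a distribution from which agents are drawn i.i.d. Every response map above is the best response for a utility of the form value minus cost, as in [6]: take $\mathbb 1\{z=r(\alpha)\}-\|z-x\|/(2\delta)$.

The *spam model* is the following special case. Positive agents are truthful. Negative agents are *spammers* with utility $\mathbb 1\{\alpha(z)\ge0\}-\|z-x\|/\delta$. A spammer moves to the nearest accepted point if it is within distance $\delta$, and otherwise stays put. Thus the learner errs whenever he moves, and also whenever $\alpha(x)+\delta\|w\|>0$.

## 3 Regret Notions

The benchmarks range over $\mathcal A=\{(w,b):\|w\|\le1,\ |b|\le R\}$. The *margin* of $\alpha$ at $(z,y)$ is $y\alpha(z)$.

**Definition 3.1** (External Benchmark). $\mathrm{Ext}_m=\min_{\alpha\in\mathcal A}|\{t:y_t\alpha(z_t)<m\}|$.

**Definition 3.2** (Strategic Benchmark). $\mathrm{Tru}_\gamma=\min_{\alpha\in\mathcal A}|\{t:y_t\alpha(x_t)<\gamma\}|$.

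For positive margins, $M_T-\mathrm{Ext}_m$ and $M_T-\mathrm{Tru}_\gamma$ are at most the external and strategic regrets of [6]. Note that $\mathrm{Ext}_{\gamma-\delta}\le\mathrm{Tru}_\gamma$. Throughout,
$$\kappa=2\delta/m,$$
where $m=\gamma-\delta$ when we discuss the strategic benchmark. We also write $D(\zeta)=(d+1)\log(1+4R/\zeta)$.

**Definition 3.3** (Optimal Mistake Rate). Let
$$F_m(\eta)=\sup_{d,R}\ \limsup_{T\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E[M_T]/T,$$
where the environment must ensure $\mathrm{Ext}_m\le\eta T$ on every run.

**Theorem 3.1.** *If $m>2\delta$, some learner guarantees $\mathbb E[M_T-\mathrm{Ext}_m]\le3\sqrt{T\,D(m/2-\delta)}$. The same bound holds for $\mathbb E[M_T-\mathrm{Tru}_\gamma]$ if $\gamma>3\delta$.*

**Theorem 3.2.** *If $0<m<2\delta$ and $0<\eta\le1/16$, then, with absolute constants,*
$$F_m(\eta)=\Theta\left(\min\left\{1,\ \eta\left(\kappa^2+\kappa\,\frac{\log(1/\eta)}{\log\log(1/\eta)}\right)\right\}\right).$$
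*If $m<\delta/2$, the same holds when agents are restricted to the spam model.*

The transition is abrupt. The ratio $F_m(\eta)/\eta$ is at most $1$ for every $m>2\delta$, and it is unbounded as $\eta\to0$ for every $m<2\delta$. The true features, although hidden, admit a bounded ratio on both sides of the corresponding threshold.

**Theorem 3.3.** *Fix $\gamma/\delta\in(1,3)$. For an integer $\rho\ge1$, let $c(\rho)$ be the infimum of the exponents $c$ for which, with some constant $C$, the guarantee*
$$\mathbb E[M_T]\le\rho\,\mathbb E[\mathrm{Tru}_\gamma]+C(dR/\delta)^C\,T^{c}$$
*is achievable for all $d$, $T$ and $R\ge\delta$. Then $c(\rho)\ge1/(118\rho)$ for every $\rho$, and $c(\rho)\le320\kappa/\rho$ for $\rho\ge10^5\kappa^2$.*

*If instead $\gamma\le\delta$, some population forces $\mathbb E[M_T]=T/2$ while $\mathrm{Tru}_\gamma=0$.*

Appendix A derives these theorems from the bounds of the next two sections.

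## 4 The Committee Algorithm

**Committee Algorithm Overview.** Fix $\zeta\in(0,m)$ and let $\theta=m-\zeta$. Take a $\zeta/(2R)$-net for $w$ and a $\zeta/2$-net for $b$. This gives a finite set $\mathcal H\subset\mathcal A$ with $\log|\mathcal H|\le D(\zeta)$, such that each $\alpha\in\mathcal A$ is within $\zeta$ of some $h\in\mathcal H$ on the whole feature space. The algorithm runs multiplicative weights on $\mathcal H$ and penalizes small margins at the report.

**Algorithm 1** (Committee Algorithm). Let $\pi_1$ be uniform on $\mathcal H$. For $t=1,\dots,T$:

1. Draw $h_1,\dots,h_k$ independently from $\pi_t$, and commit to $\alpha_t=\frac1k\sum_ih_i$.
2. Observe $(z_t,y_t)$. Let $G_t=\{h\in\mathcal H:y_th(z_t)<\theta\}$ and $q_t=\pi_t(G_t)$.
3. Choose a step $\lambda_t\in[0,1]$, and set $\pi_{t+1}(h)\propto\pi_t(h)\exp(-\lambda_t\mathbb 1\{h\in G_t\})$.

**Definition 4.1** (Deep and Shallow Mistakes). A mistake is *deep* if some committee member has $y_th_i(z_t)<\theta-2\delta$. Otherwise it is *shallow*.

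**Theorem 4.1.** *With suitable steps, Algorithm 1 has the following guarantees.*

*(a) Let $m>2\delta$, $k=1$, $\zeta=m/2-\delta$ and $\varepsilon\in(0,1]$. Then*
$$\mathbb E[M_T]\le(1+\varepsilon)\big(\mathbb E[\mathrm{Ext}_m]+D(\zeta)/\varepsilon\big).$$

*(b) Let $m\le2\delta$, $k\ge10^4\kappa^2$ and $\zeta=m/2$. Then*
$$\mathbb E[M_T]\le4k\,\mathbb E[\mathrm{Ext}_m]+4kD(\zeta)+k^{-k/(32\kappa)}\,T.$$

*(c) With the parameters of (b) and $\gamma=m+\delta$,*
$$\mathbb E[M_T]\le8k\,\mathbb E[\mathrm{Tru}_\gamma]+8kD(\zeta)\,T^{32\kappa/k}+1.$$

*Proof Sketch.* A member who causes a deep mistake lies in $G_t$ whatever the agent reports, so the usual potential argument pays for deep mistakes. It also pays for mistakes with $q_t>1/k$. What remains are the ambushes: shallow mistakes with small $q_t$.

In an ambush, many members have margin well below $\theta$ at the report. A point with nearly the same property can be reconstructed from a sixteenth of them. The other members are independent of that point, so the event is unlikely. This gives (b).

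For (c), the algorithm responds to an ambush with a step proportional to $1/q_t$. Ambushes are rare enough that the expected step barely grows. This helps only for the strategic benchmark, whose errors are determined before the committee is drawn. The full proof is in Appendix B.

## 5 Lower Bounds

Our first lower bound holds for each action separately, so knowing the population does not help the learner.

**Theorem 5.1.** *Let $0<m<2\delta$, let $\rho\ge1$ be an integer, and let $K=56\rho$. There are $d$, $R$, a finite set $\mathcal E\subset\mathcal A$ and a population such that every action satisfies*
$$\Pr[\text{mistake}]\ \ge\ \rho\,\mathbb E[q]+\varepsilon,\qquad\varepsilon=K^{-4K/\kappa-3}.$$
*Here $q$ is the fraction of $\mathcal E$ with margin below $m$ at the report. If $\rho\le10^{-5}\kappa^2$, one can take $\varepsilon=1/56$. If $m<\delta/2$, the population can be taken from the spam model. In every case it includes a truthful positive agent with $q=0$.*

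Summing over rounds, with $m$ small enough, gives the following.

**Corollary 5.1.** *For every $\rho$, there is a population in the spam model against which every learner has $\mathbb E[M_T]\ge T/56+\rho\,\mathbb E[\mathrm{OPT}]$, where $\mathrm{OPT}$ is the least number of reports mislabeled by a fixed linear classifier.*

The spam model is a Purely Adversarial Stackelberg Game in the sense of [6]. In such games, Stackelberg regret is at most external regret [6, Lemma A.1]. The corollary shows that this upper bound can be linear for every learner.

**Theorem 5.2.** *Let $\delta<\gamma<3\delta$ and let $\rho\ge1$ be an integer. There are arbitrarily large $T$, with $d=O(\log T)$ and $R=O(\delta\log^3T)$, such that for every learner some population forces*
$$\mathbb E[M_T]\ge\rho\,\mathbb E[\mathrm{Tru}_\gamma]+T^{1/(118\rho)}/16.$$
*The implied constants depend only on $\gamma/\delta$.*

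*Proof Sketch.* Three fixed agents and a few noisy ones force any accurate action to concentrate its weight on fewer than $K$ coordinates. A *trap* agent guesses these coordinates at random, and ambushes the action when his guess is good. The ambush hurts only a small fraction of $\mathcal E$. For Theorem 5.2, this fraction is exponentially small, so the learner must suffer many ambushes before she learns anything about a hidden member of $\mathcal E$. The full proofs are in Appendix C.

## 6 Discussion and Open Questions

We have located the margins at which a learner who commits to hyperplanes recovers the classical guarantees, and found the optimal trade-offs below them. Several questions remain.

At the boundary values $m=2\delta$ and $\gamma=3\delta$, our upper bounds apply but our lower bounds do not. The bounds on $c(\rho)$ match for fixed $\gamma/\delta$, but differ by a factor of order $\kappa$ as $\gamma$ approaches $\delta$. They also leave open whether strategic regret $\mathrm{poly}(d,R/\delta)\sqrt T$ is possible for some $\gamma<3\delta$. The dimension in Theorem 5.1 grows with $\rho$, and we have not determined the optimal rate in a fixed dimension. Finally, Algorithm 1 maintains a net of exponential size, so our results are information-theoretic. We have not optimized constants.

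## Appendix A  Supplementary Material for Section 3

*Proof of Theorem 3.1.* Let $D=D(m/2-\delta)$. The claim is trivial if $D>T$. Otherwise, Theorem 4.1(a) bounds the regret by $\varepsilon T+2D/\varepsilon$, and we take $\varepsilon=\sqrt{D/T}$. The strategic bound follows from $\mathrm{Ext}_{\gamma-\delta}\le\mathrm{Tru}_\gamma$. ∎

*Proof of Theorem 3.2.* Let $\Lambda=\log(1/\eta)$, so that $\log\Lambda\ge1$.

*Upper bound.* Take $k=\lceil10^4\kappa^2+64\kappa\Lambda/\log\Lambda\rceil$. Since $k\ge\sqrt\Lambda$, we have $k\log k/(32\kappa)\ge\Lambda$. Theorem 4.1(b) then gives $F_m(\eta)\le(4k+1)\eta$. Trivially, $F_m(\eta)\le1$.

*Lower bound.* Fix $\rho$ and take the population of Theorem 5.1. Let $q_t$ be the value of $q$ in round $t$. The environment draws from the population as long as $\sum_{s<t}q_s\le\eta T-1$. Afterwards it sends only the truthful agent with $q=0$. Averaging over $\mathcal E$ gives $\mathrm{Ext}_m\le\sum_tq_t\le\eta T$ on every run.

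Let $N$ be the number of draws. The event $\{t\le N\}$ is determined before round $t$, so
$$\mathbb E[M_T]\ge\mathbb E\Big[\rho\sum_{t\le N}q_t+\varepsilon N\Big]\ge\min\{\rho(\eta T-1),\ \varepsilon T\}.$$
Hence $F_m(\eta)\ge\min\{\rho\eta,\varepsilon\}$. We use this for three values of $\rho$.

1. For $\rho=1$, the value $\varepsilon$ is at least an absolute constant, because $\kappa>1$. Thus $F_m(\eta)=\Omega(\eta)$.
2. If $\kappa^2\ge10^5$, then $\rho=\lfloor10^{-5}\kappa^2\rfloor$ gives $F_m(\eta)=\Omega(\min\{1,\eta\kappa^2\})$. For smaller $\kappa$, this follows from item 1.
3. Item 2 proves the theorem unless $\kappa\le\Lambda/\log\Lambda$. In that case we need $F_m(\eta)=\Omega(\eta\kappa\Lambda/\log\Lambda)$. If $\Lambda$ is below an absolute constant, so is $\kappa$, and item 1 suffices. Otherwise take $\rho=\lfloor\kappa\Lambda/(2000\log\Lambda)\rfloor\ge1$. Then $\rho\le K\le\Lambda^2$, and for large $\Lambda$,
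$$\log(\rho/\varepsilon)\le(4K/\kappa+4)\cdot2\log\Lambda\le0.224\Lambda+8\log\Lambda\le\Lambda.$$
So $\varepsilon\ge\rho\eta$, and $F_m(\eta)\ge\rho\eta$.

For $m<\delta/2$, all these environments can be taken from the spam model. ∎

*Proof of Theorem 3.3.* For the upper bound, apply Theorem 4.1(c) with $k=\lfloor\rho/8\rfloor\ge\rho/10$. The lower bound follows from Theorem 5.2, where $dR/\delta$ is polylogarithmic in $T$.

For $\gamma\le\delta$, let $d=1$, draw $y$ uniformly, and let an agent with $x=y\delta$ always report $0$. Every action errs with probability $1/2$. The action $\alpha(z)=z$ has margin $\delta$ on the true features. ∎

## Appendix B  Supplementary Material for Section 4

Write $D=D(\zeta)$. Let $\Pr_t$ and $\mathbb E_t$ condition on the past and on the agent of round $t$, so that only the committee is random. Every $h\in\mathcal H$ is $1$-Lipschitz.

**Lemma B.1** (Potential). *On every run and for every $h\in\mathcal H$,*
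$$\sum_t(1-e^{-\lambda_t})\,q_t\le\sum_t\lambda_t\mathbb 1\{h\in G_t\}+D.$$

*Proof.* Give each member of $\mathcal H$ initial weight $1$. Round $t$ multiplies the total weight by $1-(1-e^{-\lambda_t})q_t\le\exp(-(1-e^{-\lambda_t})q_t)$. The final total weight is at least the final weight of $h$. Take logarithms. ∎

**Lemma B.2** (Deep Mistakes). $\Pr_t[\text{deep mistake}]\le k\,\mathbb E_t[q_t]$.

*Proof.* Let $G$ consist of the $h\in\mathcal H$ with $y_th<\theta$ on the entire ball of radius $\delta$ around $x_t$. This set does not depend on the committee, and $G\subseteq G_t$ for every possible report. The ball has diameter $2\delta$, so a deep mistake requires a committee member in $G$. This has probability at most $k\pi_t(G)\le k\,\mathbb E_t[q_t]$. ∎

**Lemma B.3** (Ambushes). *Let $\kappa\ge1$, $\theta=\delta/\kappa$ and $k\ge10^4\kappa^2$. For every $0<\tau\le1/k$,*
$$\Pr_t[\text{shallow mistake and }q_t\le\tau]\le\tau^{k/(32\kappa)}.$$

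*Proof.* Replacing each $h$ by $y_th$, we may write margins as $h(z)$. Let $x=x_t$, and let $B$ be the ball of radius $\delta$ around $x$. Put $s_0=k/(4\kappa)$, so that $s_0\ge25\sqrt k$. Define
$$\mathcal N=\{h:h(x)\ge\theta-3\delta\},\qquad C=\Big\{z\in B:\sum_{h\in\mathcal N}\pi_t(h)\,(\theta-h(z))_+\le4\delta\tau\Big\}.$$
The set $C$ is compact and convex, and it does not depend on the committee.

Suppose the event in the lemma occurs. For $h\in\mathcal N$ we have $\theta-h\le4\delta$ on $B$, so $q_t\le\tau$ implies $z_t\in C$. Since the mistake is shallow, all committee members belong to $\mathcal N$.

*Step 1: many members have small margin.* The deficits $\theta-h_i(z_t)$ are each at most $2\delta$. They sum to at least $k\theta=4\delta s_0$, because $\sum_ih_i(z_t)\le0$. Suppose that for every integer $s\in(s_0,k]$, the $s$-th largest deficit were below $8\delta/\sqrt s$. The sum would then be at most $2\delta s_0+16\delta\sqrt k<4\delta s_0$, a contradiction. So there are $s>s_0$ and a set $I\subseteq[k]$ of size $s$ such that
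$$h_i(z_t)\le\theta-\Delta\quad\text{for all }i\in I,\qquad\text{where }\Delta=8\delta/\sqrt s.$$

*Step 2: compression.* For $J\subseteq[k]$, let
$$C_J=\{z\in C:h_j(z)\le\theta-\Delta\text{ for all }j\in J\}.$$
When $C_J$ is nonempty, let $z_J$ be its point nearest to $x$. For $J\subseteq I$ it is nonempty, since it contains $z_t$.

Start from $J=\emptyset$. While some $i\in I$ has $h_i(z_J)>\theta-\Delta/2$, replace $J$ by $J'=J\cup\{i\}$. Since $h_i(z_{J'})\le\theta-\Delta$, we have $\|z_{J'}-z_J\|>\Delta/2$. Since $z_{J'}\in C_J$ and $z_J$ is the projection of $x$ onto this convex set,
$$\|z_{J'}-x\|^2\ge\|z_J-x\|^2+\|z_{J'}-z_J\|^2>\|z_J-x\|^2+16\delta^2/s.$$
These squared distances never exceed $\delta^2$. The process therefore stops with $|J|\le s/16$, and then
$$h_i\in\mathcal N\quad\text{and}\quad h_i(z_J)\le\theta-\Delta/2\qquad\text{for all }i\in I\setminus J.\tag{1}$$

*Step 3: union bound.* Fix $s$, a set $I$ of size $s$, and $J\subseteq I$ with $|J|\le s/16$. Condition on $(h_j)_{j\in J}$. This determines whether $z_J$ exists, and its value if it does. Because $z_J\in C$, Markov's inequality shows that each $i\in I\setminus J$ satisfies (1) with probability at most $4\delta\tau/(\Delta/2)=\tau\sqrt s\le1$. These events are independent.

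There are at most $(2ek/s)^s$ pairs $(I,J)$. So the probability in the lemma is at most $\sum_{s_0<s\le k}f_s^{\,s}$, where
$$f_s=\frac{2ek}{s}(\tau\sqrt s)^{15/16}\le\frac{2ek}{\sqrt s}\,\tau^{15/16}\le\frac{2e}{5}\,k^{3/4}\tau^{15/16}\le\frac{2e}5\,\tau^{3/16}\le\frac23\,\tau^{1/8}.$$
The last three inequalities use $s\ge25\sqrt k$, $k\le1/\tau$ and $\tau\le10^{-4}$, respectively. The sum is at most $\tau^{s_0/8}\sum_{s>s_0}(2/3)^s\le\tau^{k/(32\kappa)}$. ∎

*Proof of Theorem 4.1.* By the choice of the net, on every run some $h\in\mathcal H$ belongs to $G_t$ in at most $\mathrm{Ext}_m$ rounds.

(a) Take $\lambda_t=\varepsilon$. Here $k=1$ and $\theta>2\delta$, so every mistake is deep. Lemma B.2 gives $\mathbb E[M_T]\le\mathbb E\sum_tq_t$. Conclude with Lemma B.1 and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$.

In (b) and (c), we have $\theta=m/2=\delta/\kappa$, so Lemma B.3 applies. Let $\varphi=k/(32\kappa)\ge2$. We use $1-e^{-\lambda}\ge\lambda/2$ on $[0,1]$.

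(b) Take $\lambda_t=1$, so that $\sum_tq_t\le2(\mathrm{Ext}_m+D)$. A mistake is deep, or has $q_t>1/k$, or is shallow with $q_t\le1/k$. Lemma B.2, Markov's inequality and Lemma B.3 give
$$\Pr_t[\text{mistake}]\le2k\,\mathbb E_t[q_t]+k^{-\varphi}.$$
Sum over $t$.

(c) Let $\tau=T^{-1/\varphi}/k$. Take $\lambda_t=\tau/q_t$ after a shallow mistake with $\tau<q_t\le1/k$, and take $\lambda_t=k\tau$ otherwise. The learner can compute this step, and $k\tau\le\lambda_t\le1$.

The quantity $\lambda_tq_t/\tau$ is always at least $kq_t$. It is at least $1$ after any shallow mistake with $q_t>\tau$. Lemmas B.2 and B.3 therefore give
$$\mathbb E[M_T]\le\frac2\tau\,\mathbb E\sum_t\lambda_tq_t+T\tau^\varphi.\tag{2}$$

Next we bound the expected step. For $u>k$, the event $\lambda_t/\tau\ge u$ requires a shallow mistake with $q_t\le1/u$. By Lemma B.3,
$$\mathbb E_t[\lambda_t/\tau]\le k+\int_k^\infty u^{-\varphi}\,du\le k+1.$$
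Hence $\mathbb E_t[e^{\lambda_t}]\le1+(e-1)(k+1)\tau\le e^{2k\tau}$.

Let $g_t(h)=\mathbb 1\{y_th(x_t)<\theta+\delta\}$, which is determined before the committee is drawn. For each $h$, the variable $\exp\big(\sum_t(\lambda_t-2k\tau)g_t(h)\big)$ then has expectation at most $1$. Summing over $h$ and applying Jensen's inequality,
$$\mathbb E\Big[\max_h\sum_t(\lambda_t-2k\tau)g_t(h)\Big]\le D.$$
Moreover, $h\in G_t$ implies $g_t(h)=1$. Since $\theta+\delta=\gamma-\zeta$, we also have $\min_h\sum_tg_t(h)\le\mathrm{Tru}_\gamma$. Applying Lemma B.1 to the minimizer yields
$$\mathbb E\sum_t\lambda_tq_t\le4k\tau\,\mathbb E[\mathrm{Tru}_\gamma]+4D.$$
Substitute this in (2), and note that $T\tau^\varphi\le1$. ∎

## Appendix C  Supplementary Material for Section 5

### C.1 The Common Construction

The parameters are integers $\rho\ge1$ and $n\ge L\ge1$, a margin $a>0$, and numbers $\sigma,\xi\in(0,1)$. Put
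$$K=56\rho L,\qquad\sigma'=\sqrt{1-\sigma^2},\qquad\Gamma=(2a+\delta)/\xi.$$
Features are pairs $(u,v)\in\mathbb R\times\mathbb R^n$, and $e_0=(1,0)$. We take $R$ large enough to contain all true features and reports below.

The set $\mathcal E$ contains one *expert* for each $L$-element set $I\subseteq[n]$:
$$h_I(u,v)=\sigma u+\frac{\sigma'}{\sqrt L}\sum_{i\in I}v_i.$$
Its normal vector $w_I$ has unit length. For a *profile* $f\in\mathbb R^n$, let $P(f)=(0,f/(\sigma'\sqrt L))$. Then $h_I(P(f))$ is the average of $f$ over $I$. Any action can be written as
$$\alpha(P(f)+ue_0)=\langle\beta,f\rangle+\omega u+b,\qquad\text{with normal }w=(\omega,\sigma'\sqrt L\,\beta).$$
We write $\beta(U)=\sum_{i\in U}\beta_i$. Let $q$ be the fraction of experts with margin below $a$ at the report.

The three *anchors* are:

- a truthful positive agent at $P(a\mathbf 1)$;
- a spammer at $P(-(a+\delta)\mathbf 1)$;
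- a truthful positive agent at $P((a-\Gamma)\mathbf 1)+(\Gamma/\sigma)e_0$.

Every expert has margin at least $a$ at their true features and at all their reports.

The *noisy agent* is truthful and positive, and is located at $P(a\mathbf 1+\Gamma\chi)$. The coordinates of $\chi$ are independent, equal to $\pm1$ with probability $1/(2K)$ each, and $0$ otherwise. A fixed expert has margin below $a$ on this agent with probability at most $L/K=1/(56\rho)$.

**Definition C.1** (Sparse Actions). An action is *sparse* if, after multiplication by a positive constant,
$$\beta([n])=1,\qquad b\ge-a,\qquad\omega\ge\sigma-\xi,$$
and the set $S=\{i:|\beta_i|>\xi\}$ has fewer than $K$ elements.

Our agents react only to the labels that an action assigns. We may therefore always scale sparse actions in this way.

**Lemma C.1.** *An action that is not sparse errs on an anchor, or errs on the noisy agent with probability at least $1/7$.*

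*Proof.* Suppose the action errs on no anchor. It then labels their true features correctly. The first two anchors give $-a\beta([n])\le b<(a+\delta)\beta([n])$, so $\beta([n])>0$. Scale so that $\beta([n])=1$. Then $0\le a+b<\Gamma\xi$. The third anchor gives $a+b-\Gamma+\omega\Gamma/\sigma\ge0$, and hence $\omega\ge\sigma(1-\xi)\ge\sigma-\xi$.

Since the action is not sparse, $|S|\ge K$. With probability at least $1-1/e$, the support of $\chi$ contains some $i\in S$. Condition on such a support and fix such an $i$. By symmetry and independence of the signs, with probability at least $1/4$ we have both $\beta_i\chi_i<-\xi$ and $\sum_{j\ne i}\beta_j\chi_j\le0$. The score $a+b+\Gamma\langle\beta,\chi\rangle$ is then negative. Finally, $(1-1/e)/4>1/7$. ∎

Given a random *trap* agent and a number $p\in(0,1]$, form the following population. It contains the trap with probability $1/3$, the noisy agent with probability $p/3$, and each anchor with probability $(2-p)/9$.

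**Lemma C.2.** *Suppose every sparse action errs on the trap with probability at least $p$.*

*(i) Every action errs on the population with probability at least $p/21$.*

*(ii) If the trap always satisfies $q\le\mathbb 1\{\text{mistake}\}/(2\rho)$, then every action satisfies $\Pr[\text{mistake}]\ge\rho\,\mathbb E[q]+p/56$ on the population.*

*Proof.* By Lemma C.1, the error probability is at least $\min\{1/9,\ p/21,\ p/3\}=p/21$. In (ii), the anchors have $q=0$, so
$$\rho\,\mathbb E[q]\le\tfrac12\Pr[\text{mistake}]+\tfrac p3\cdot\tfrac1{56}.$$
By (i), $\Pr[\text{mistake}]-\rho\,\mathbb E[q]\ge p/42-p/168=p/56$. ∎

### C.2 Proof of Theorem 5.1

Take $L=1$ and $a=m$, so that experts are indexed by $i\in[n]$. We give three traps to which Lemma C.2(ii) applies. The first anchor is the required agent with $q=0$.

**The case $\rho\le10^{-5}\kappa^2$.** Here $m<\delta/2$. Let $\sigma=m/\delta$, $n=\lceil2\rho\delta^2/m^2\rceil$ and $\xi=1/(2n)$. The trap is a spammer at $x=P(-3m\mathbf 1)$.

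If he stays, $q=0$. If he moves, the learner errs. His move in the coordinate $u$ changes each margin by at most $\sigma\delta=m$. So expert $i$ falls below margin $m$ only if $v_i$ changes by more than $m$. At most $\delta^2/m^2$ coordinates can do so, and hence $q\le1/(2\rho)$.

A sparse action has $\beta(S)\ge1-n\xi=1/2$. By Cauchy–Schwarz, $\|w\|\ge\sigma'\|\beta\|\ge1/(4\sqrt K)$. It also has $\alpha(x)=-3m+b\ge-4m$. Since $K<\kappa^2/1024=\delta^2/(256m^2)$, we get $\alpha(x)+\delta\|w\|>0$, and the action errs. Thus $p=1$, which gives $\varepsilon=1/56$.

**A random guess.** For the other two traps, let $n=K^2$. Form $U\subseteq[n]$ by including each index independently with probability $1/K$, and reset $U$ to $\emptyset$ if it has more than $4K$ elements. Then $|U|/n\le1/(2\rho)$ always.

Given $\nu\in(0,1)$, let $j=\lfloor\nu K\rfloor+1\le K$. Since $j/K>\nu$, we can fix $\xi$ small enough and $\sigma$ close enough to $1$ that $j/K-2n\xi+\sigma-\xi>1+\nu$. We claim that every sparse action satisfies
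$$\Pr[\beta(U)+\omega>1+\nu]\ge K^{-j}/8.\tag{3}$$

Split $S$ into $S_+$ and $S_-$ by the sign of $\beta_i$. Then $\beta(S_+)\ge1-n\xi$. Let $J$ index the $\min\{j,|S_+|\}$ largest coordinates in $S_+$. Since $|S_+|<K$, we have $\beta(J)\ge(j/K)\beta(S_+)\ge j/K-n\xi$.

Before the reset, $U$ contains $J$ and avoids $S_-$ with probability at least $K^{-j}(1-1/K)^K\ge K^{-j}/4$. Conditioned on this, its expected size is at most $2K$, so it escapes the reset with probability at least $1/2$. In that case $\beta(U)\ge\beta(J)-n\xi$. Together with $\omega\ge\sigma-\xi$, this proves (3).

**The case $m<2\delta$.** Take $\nu=m/(2\delta)$. Draw $U$ and an independent uniform label $y$. Let $f_i=m$ for $i\in U$ and $f_i=m+2\delta$ otherwise. Put
$$z^\circ=yP(f),\qquad x=z^\circ-y\delta e_0,\qquad z'=z^\circ-2y\delta e_0.\tag{4}$$
The trap has true features $x$. He reports $z'$ if the action mislabels $z'$, and reports $z^\circ$ otherwise.

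At $z^\circ$ we have $q=0$. At $z'$ only experts in $U$ can have margin below $m$. So the condition in Lemma C.2(ii) holds. For a sparse action,
$$y\alpha(z')=m+2\delta\,(1-\beta(U)-\omega)+yb.$$
This is negative when the event in (3) occurs and $yb\le0$. We may therefore take $p=K^{-j}/16$.

**The case $m<\delta/2$ in the spam model.** Take $\nu=2m/\delta$. Let $f_i=m$ for $i\in U$ and $f_i=m+\delta$ otherwise. The trap is a spammer at $x=-P(f)$.

If he stays, $q=0$. If he moves, the learner errs, and only experts in $U$ can have margin below $m$. For a sparse action, $b\ge-m$ and $\|w\|\ge\omega$ give
$$\alpha(x)+\delta\|w\|\ge-2m+\delta\,(\beta(U)+\omega-1).$$
This is positive on the event in (3). Again we may take $p=K^{-j}/16$.

In the last two cases, $\nu\le4/\kappa$ and $K^2\ge896$. Hence $p/56\ge K^{-j-2}\ge K^{-4K/\kappa-3}$. ∎

### C.3 Proof of Theorem 5.2

Let $m=\gamma-\delta$ and $g=1-m/(2\delta)\in(0,1)$. For any integer $L\ge1$, use the construction of Section C.1 with
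$$a=\gamma,\qquad n=4K,\qquad\sigma=1-g/2,\qquad\xi=g/(8Ln).$$

**The reference population.** Draw a uniformly random set $U\subseteq[n]$ of size $2K$ and an independent uniform label $y$. Let $f_i=m$ for $i\in U$ and $f_i=m+2\delta L$ otherwise. Define $z^\circ$, $x$ and $z'$ by (4). As before, the trap reports $z'$ if it is mislabeled, and $z^\circ$ otherwise.

For a sparse action, $\Pr[S\subseteq U]\ge4^{-K}$. If $S\subseteq U$ and $yb\le0$, then
$$y\alpha(z')\le m+2\delta Ln\xi-2\delta(\sigma-\xi)\le-\delta g/2<0.$$
So Lemma C.2(i) applies with $p=4^{-K}/2$. Call the resulting population $Q$, and set
$$N=2^{L-1},\qquad T=21N/p=21\cdot2^L\cdot4^K.$$

**Hiding an expert.** For an $L$-element set $I$, let $Q_I$ agree with $Q$ except on traps with $I\subseteq U$. Such a trap now has true features $z^\circ+y\delta w_I$ and always reports $z^\circ$.

Under $Q_I$, the expert $h_I$ has margin at least $\gamma$ on the true features of every trap. If $I\subseteq U$, its margin is exactly $m+\delta$. Otherwise it is at least $m+2\delta-\sigma\delta$. Thus $h_I$ is charged only on noisy agents, and
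$$\rho\,\mathbb E[\mathrm{Tru}_\gamma]\le\rho\cdot T\cdot\frac p3\cdot\frac1{56\rho}=\frac N8.\tag{5}$$

**Counting mistakes.** Fix a learner. Draw $I$ uniformly, and run her against $Q$ and $Q_I$ with the same internal randomness and the same underlying draws of agents. The run against $Q$ is independent of $I$.

Her observations in the two runs agree until the first round in which the trap of $Q$ reports $z'$ and $I\subseteq U$. Every such round is a mistake in the run against $Q$. Conditioned on that run, each of its first $N$ mistakes is such a round with probability at most
$$\binom{2K}L\Big/\binom{4K}L\le2^{-L}.$$
So with conditional probability at least $1/2$, none of them is. In that case she makes at least $\min\{N,M_T^Q\}$ mistakes against $Q_I$, where $M_T^Q$ counts her mistakes against $Q$.

By Lemma C.2(i), $M_T^Q$ stochastically dominates a binomial variable with $T$ trials and mean $N$. A binomial variable with integer mean is at least its mean with probability at least $1/2$ [13]. Averaged over $I$, the learner therefore makes at least $N/4$ mistakes in expectation against $Q_I$. By (5), some $I$ has
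$$\mathbb E[M_T]\ge\rho\,\mathbb E[\mathrm{Tru}_\gamma]+2^L/16.$$

Finally, $T=21\cdot2^{L+112\rho L}\le2^{118\rho L}$, so $2^L\ge T^{1/(118\rho)}$. The dimension is $n+1=O(\log T)$. Since $\Gamma=O(\delta n^2)$, all features have norm $O(\delta n^3)$, with constants depending only on $g$. Letting $L$ grow completes the proof. ∎
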